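# Density-Peaks Clustering with an Incremental kd-tree: Worst-case and Average-case Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-Peaks Clustering (DPC) links each point to its nearest neighbor of higher local density. The algorithm Ex-DPC of Amagata and Hara finds these links while inserting the points into a kd-tree, densest first. Its stated time for $n$ points in $\mathbb R^d$ is $O(n(n^{1-1/d}+\rho_{avg}))$, where $\rho_{avg}$ is the average local density. Later work lists the average cost of its linking phase as $O(n\log n)$.

We prove unconditional lower bounds on this phase for fixed $d\ge2$. They concern the standard kd-tree, with cyclic axes, no rebalancing, and branch-and-bound search. Our main result is that the term $n^{2-1/d}$ cannot be improved, beyond logarithmic factors, even on random data. It is needed on samples from every smooth density with a unique nondegenerate highest mode, provided that the cutoff distance is below a constant and $\rho_{avg}\ge n^{4/(d+3)}$. In the worst case the stated time bound fails for this tree: we construct inputs that satisfy its hypotheses, give a tree of logarithmic height, and take $\Omega(n^2)$ time. Weaker polynomial lower bounds hold for every choice of splitting axes.

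## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$. Density-Peaks Clustering [12] groups these points by letting each of them follow a nearby denser point until a peak is reached.

**DPC and Ex-DPC.** The *local density* of a point counts the points within a cutoff distance $d_{cut}$ of it. Its *dependent point* is the nearest denser point. Ex-DPC [1] finds dependent points by processing $P$ in decreasing order of local density. Each point runs a nearest neighbor search in a kd-tree of the earlier points and then joins that tree.

The time bound in [1] is $O(n(n^{1-1/d}+\rho_{avg}))$, under two hypotheses that we recall in §2.2. The dependent point phase is sequential, so its cost limits Ex-DPC on any number of cores.

**Motivation.** The factor $n^{1-1/d}$ comes from the worst case of range searching, whereas a nearest neighbor search on random data is usually far cheaper. One may therefore expect much room for improvement. Indeed, Huang, Yu, and Shun [11, Table 1] list $O(n\log n)$ as the average cost of this phase.

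However, the classical analyses assume either median splits or a random insertion order. In Ex-DPC the points arrive along a front that moves outward from a density peak, and we show that this changes the shape of the tree.

**Contributions.** Table 1 summarizes our results. Throughout, $d\ge2$ is fixed, the tree is not rebalanced, and a tilde hides polylogarithmic factors. Let

$$\beta_d=\max\Big\{\frac4{d+4},\ \frac{4(d-1)}{d(d+2)}\Big\}.$$

Thus $\beta_2=2/3$, $\beta_3=4/7$, $\beta_4=1/2$, and always $\beta_d<4/(d+3)$.

- *Worst case (§3).* There are inputs satisfying both hypotheses of [1], with $\rho_{avg}=\Theta(\sqrt n)$, on which the searches take $\Omega(n^2)$ time. With high probability the tree has height $O(\log n)$.
- *Average case (§4).* Sample $P$ from any smooth density with a unique nondegenerate highest mode, such as a Gaussian. If $d_{cut}$ is below a constant and $\rho_{avg}\ge n^\beta$ for a fixed $\beta>\beta_d$, the searches take $\tilde\Omega(n^{2-1/d})$ time. This is tight for best-first search if, in addition, $d\ge3$, $\rho_{avg}\le n^{1-1/d}$, and the tails decay exponentially.
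- *Other splitting rules (§5).* No choice of splitting axes restores the stated worst-case bound or gives near-linear time on these samples.

**Table 1.** Cost of dependent point computation. The random samples are as in §4.

| Input | Axes | Earlier statement | This paper |
|---|---|---|---|
| Hypotheses of [1], $\rho_{avg}=O(n^{1-1/d})$ | cyclic | $O(n^{2-1/d})$ [1] | $\Omega(n^2)$ |
| Hypotheses of [1], $\rho_{avg}=O(n^{1-1/d})$ | any | – | $\Omega(n^{2-1/(2d)})$ |
| Random, $\rho_{avg}\ge n^\beta$, $\beta>\beta_d$ | cyclic | $O(n\log n)$ [11] | $\tilde\Omega(n^{2-1/d})$ |
| Random, $\rho_{avg}=\Omega(n^{2/d})$ | any | – | $\tilde\Omega(n^{1+1/d})$ |

Definitions and earlier work appear in §2, and §6 concludes.

## 2 Preliminary

### 2.1 Problem Definition

We write $B(x,r)$ for an open Euclidean ball and $x_i$ for the $i$-th coordinate of $x$. In all our inputs, no two points share a coordinate.

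**Definition 1 (Local density).** For $p\in P$, let $\rho(p)=|P\cap B(p,d_{cut})|$. The mean of these values is $\rho_{avg}$.

Order $P$ by decreasing local density. As in [1], ties are broken uniformly at random, although our lower bounds hold for every tie-breaking. The words *earlier* and *precedes* refer to this order.

**Definition 2 (Dependent point).** The dependent point of $p$ is the nearest point that precedes $p$. The distance to it is $\delta(p)$, and the first point has $\delta=\infty$.

### 2.2 The Algorithm Ex-DPC

Ex-DPC cites Bentley's kd-tree [3] and describes no rebalancing, so this is the structure that we analyze. We make no claim about particular implementations.

Each position in the tree has a *cell*, which is an open box. The root cell is $\mathbb R^d$. A new point descends to an empty position and becomes a node there. A node at depth $t$ splits its cell at its own point, perpendicular to axis $1+(t\bmod d)$. By induction, **each node stores the earliest point of $P$ in its cell.**

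**Definition 3 (Search cost).** Let $\mathcal K_p$ be the tree just before $p$ is inserted. Then $\mathrm{cost}(P)$ is the number of pairs $(p,v)$ such that $v$ is a node of $\mathcal K_p$ whose cell meets $B(p,\delta(p))$. We define $\mathrm{cost}_{box}(P)$ likewise, replacing the cell by the bounding box of the points in the subtree of $v$ in $\mathcal K_p$.

Clearly $\mathrm{cost}_{box}\le\mathrm{cost}$. A branch-and-bound search discards a subtree only if its region is no closer than the best point found so far. It therefore visits all the counted nodes, in any traversal order and even if $\delta(p)$ is known in advance. Conversely, best-first search with cells visits only the counted nodes, in $O(\log n)$ time each.

Theorem 1 of [1] states the time $O(n(n^{1-1/d}+\rho_{avg}))$ under the following hypotheses.

- **(H1)** The bounding cube of $B(p,d_{cut})$ contains about $\rho(p)$ points, for every $p$.
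- **(H2)** The fraction $\alpha$ of points with $\delta\le d_{cut}$ satisfies $\alpha(n^{1-1/d}+\rho_{avg})>(1-\alpha)n$.

We will twice use the usual argument for random search trees.

**Lemma 1.** *For every $P$, with probability $1-1/n$ over the tie-breaking, every point has $O(\log n)$ ancestors of any one local density.*

*Proof.* Fix $p$ and a value $k$, and follow the path toward $p$. Suppose that the current cell holds $m\ge1$ points of local density $k$ and no denser point. Given the path so far, the stored point is uniform among these $m$ points. With probability at least $1/2$, each child receives at most $3m/4$ of them. By the Chernoff bound, the number of such steps is $O(\log n)$ with probability $1-n^{-3}$. Take a union bound over $p$ and $k$. ∎

### 2.3 Related Work

**Density-peaks clustering.** The closest work is [11]. It observes that the tree of Ex-DPC can become unbalanced, lists the upper bound $O(n^2)$, and obtains large practical speedups with trees built in advance. Our bounds do not apply to those trees, or to the approximation algorithms in [1]. We know of no earlier lower bound for the insertion order induced by local densities.

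**kd-trees.** Friedman, Bentley, and Finkel [9] analyze nearest neighbor search on random data under median splits. Bazzani and Dasgupta [2] give lower bounds when the dimension grows with $n$.

For uniform points inserted in random order, Flajolet and Puech [8] determine the cost of partial match queries. In the same model, Chanzy, Devroye, and Zamora-Cura [6] show that a nearest neighbor search has polynomial cost, about $n^{0.06}$ in the plane. The cause is elongated cells, which squarish kd-trees [7] avoid. Elongated cells also drive our bounds, but the density order raises the cost per search to about $n^{1-1/d}$.

## 3 Worst Case

**Main idea.** We place all points in a very narrow tube. Splits along the tube are balanced but prune nothing, since every search ball is wider than the tube. Splits across the tube cut off only its far ends.

**Construction.** Let $L$ be a large multiple of $d$, let $N=2^{L(1-1/d)}$, and let $k$ be an integer with $L\le k\le N/L$. Set $d_{cut}=1$. Call the last coordinate $y$. The other coordinates lie in the cube $Z=(0,\frac1{100kd})^{d-1}$.

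Let $\mathcal Z_0=\{Z\}$. If depth $t$ splits $y$, let $\mathcal Z_{t+1}=\mathcal Z_t$. Otherwise, obtain $\mathcal Z_{t+1}$ by halving every box of $\mathcal Z_t$ in the coordinate split at depth $t$. Thus $|\mathcal Z_L|=N$. There are three kinds of points.

1. *Skeleton points.* For $0\le t<L$, layer $t$ has one point for each box of $\mathcal Z_t$, whose first $d-1$ coordinates are the center of the box. Divide each layer into groups of $k$ points and at most one smaller group.
2. *Helpers.* A group of $u$ points in layer $t$ receives two clumps of helpers. Their sizes differ by at most one and sum to $6k-t-u$.
3. *Queries.* These form $\lceil N/k\rceil$ groups of $4k$ points.

Give the skeleton and query groups consecutive multiples of 3 as locations on the $y$-axis, with the query groups in the middle. Layer $t$ lies above the queries if $\lfloor t/d\rfloor$ is even and below them otherwise. On each side, later layers are nearer to the queries.

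A group with location $z$ is evenly spaced in $[z-0.1,z+0.1]$. Its clumps, if any, are evenly spaced in $[z-0.8,z-0.6]$ and $[z+0.6,z+0.8]$. Helpers and queries have arbitrary positions in $Z$. Finally, perturb the first $d-1$ coordinates slightly so that no two points share one.

There are at most $4N$ skeleton points, in at most $4N/k+L\le5N/k$ groups. Hence $4N\le n\le38N$.

**Local densities.**

**Lemma 2.** *All local densities lie in $[2k,6k]$, and the bounding cube in (H1) contains exactly $\rho(p)$ points. At most $n/(4k)$ points have $\delta\ge1$. The insertion order is: layers $0,\dots,L-1$, then the queries, then the helpers.*

*Proof.* Two $y$-coordinates differ by at most $0.9$ or by at least $1.2$. So the ball and its bounding cube contain the same points. A point of layer $t$ has local density $6k-t>5k$, and a query has $4k$. A helper sees its own clump and its skeleton group, so its local density is between $2k$ and $(7k+1)/2<4k$.

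Each group, together with its helpers, has at least $4k$ points. Only the first of them can have $\delta\ge1$. ∎

**Shape of the tree.**

**Lemma 3.** *For every tie-breaking, $\mathrm{cost}_{box}(P)=\Omega(n^2)$. Under random tie-breaking, the height is $O(\log n)$ with probability $1-1/n$.*

*Proof.* We claim that layer $t$ is inserted at depth $t$. Suppose inductively that, for each box of $\mathcal Z_t$, there is an empty position at depth $t$ with the following properties. Its cell has that box as its cross-section within $Z$. Its $y$-range contains the queries and all layers from $t$ on.

Layer $t$ fills each of these positions with one point. A split on one of the first $d-1$ axes halves the box and keeps the $y$-range. A split on $y$ keeps the box and leaves the queries and all later layers in the inner child. This proves the claim. All comparisons used are strict, so a small perturbation does not affect them.

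At least $N/2^{d-1}$ skeleton nodes have depth less than $L-d$. Each has a descendant $d$ levels below it, on the opposite side of the queries. For every query $p$, the bounding box of its subtree therefore contains a point with the same $y$-coordinate as $p$. That point is within $\mathrm{diam}(Z)<1/(100k)$ of $p$, whereas $\delta(p)\ge1/(20k)$ by the spacing in $y$. So each of these nodes is counted for each of the at least $4N$ queries.

For the height, consider a position left empty by the skeleton. It is either the outer child of a $y$-split or the inner child of a node at depth $L-1$. In both cases its $y$-range meets the helpers of at most $d+1$ layers. The helpers of one layer have at most four distinct local densities. So the points in this cell, including any queries, have $O(1)$ distinct local densities, and Lemma 1 bounds the height by $L+O(\log n)$. ∎

**Analysis.** For $k=\lceil7\sqrt N\rceil\ge\sqrt n$, Lemma 2 gives $(1-\alpha)n\le\sqrt n/4$, which implies (H2). Lemmas 2 and 3 now yield the following.

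**Theorem 1 (Worst case).** *Let $d\ge2$. There are arbitrarily large inputs satisfying (H1) and (H2), with $\rho_{avg}=\Theta(\sqrt n)$, for which $\mathrm{cost}_{box}(P)=\Omega(n^2)$ and the tree has height $O(\log n)$ with high probability. If (H2) is not required, $\rho_{avg}$ can have any order between $\log n$ and $n/\log n$.*

On the inputs satisfying (H2), the bound stated in [1] is $O(n^{2-1/d})$. Its proof applies the range search bound for median splits to the incrementally built tree. Theorem 1 shows that logarithmic height is not enough to justify this step.

## 4 Average Case

**Definition 4 (Regular density).** A probability density $f$ on $\mathbb R^d$ is *regular* if, after a translation, it is $C^2$ near $0$, its Hessian at $0$ is negative definite, and $\sup_{\|x\|\ge r}f(x)<f(0)$ for every $r>0$.

Examples are Gaussians, and Gaussian mixtures whose highest mode is unique and nondegenerate. In this section $P$ consists of $n$ independent samples from a regular $f$, and $n$ is large. We write $h=d_{cut}$. Constants may depend on $f$ and $d$.

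**Main idea.** The earliest point of a cell lies near the place where the density in the cell is highest. A split therefore removes only a sliver from a long side of the cell, while it can remove a large part of a short side. Once a cell is thin in one direction, it keeps getting thinner there and stays long in the others. This produces sheets of thickness about $1/n$, and a ball of radius $n^{-1/d}$ crosses about $n^{1-1/d}$ of them.

The insertion order is computed from the sample, so we cannot treat the splits as independent. Instead, we isolate two properties of the sample and derive the shape of the tree from them deterministically.

### 4.1 Properties of the Sample

Choose $\tau,\lambda,\Lambda>0$ such that, on $B(0,2\tau)$,

$$f\ge f(0)/2,\qquad \|\nabla f\|\le\Lambda,\qquad \lambda I\preceq-\nabla^2f\preceq\Lambda I.$$

Let $U=B(0,\tau)$. Let $f_h(x)$ be the average of $f$ over $B(x,h)$, and put $\phi=\sup f_h-f_h$. For $h\le\tau$, we have $\|\nabla\phi\|\le\Lambda$ and $\lambda I\preceq\nabla^2\phi\preceq\Lambda I$ on $U$.

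Fix a small constant $\kappa\le\tau/(4\sqrt d)$, and let $3\varepsilon=f(0)-\sup_{\|x\|\ge\kappa/2}f(x)>0$. For all $h$ up to a small constant $h_0$, we have $f_h(0)\ge f(0)-\varepsilon$, and $f_h\le f(0)-3\varepsilon$ outside $B(0,\kappa)$. Hence

$$\phi\ge2\varepsilon\quad\text{outside }B(0,\kappa).\tag{1}$$

In §4.4 we place further upper bounds on $\kappa$ and $h_0$ that depend only on $f$. Assume from now on that $h\le h_0$ and $nh^d\ge\log^2n$.

**Lemma 4.** *For a constant $C_0$, the following hold with probability $1-O(1/n)$.*

- **(S1)** *Every axis-parallel box of volume $V$ contains at most $C_0(nV+\log n)$ points of $P$. If it lies in $U$ and $V\ge C_0\log n/n$, it contains at least $nV/C_0$ points.*
- **(S2)** *Let $\sigma=C_0\sqrt{\log n/(nh^d)}$. If $p,q\in P$ and $\phi(q)\ge\phi(p)+\sigma$, then $\rho(p)>\rho(q)$.*

*Moreover, both $\rho_{avg}$ and $\max_p\rho(p)$ are $\Theta(nh^d)$.*

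*Proof.* Boxes have VC dimension $2d$. The relative Vapnik–Chervonenkis inequalities [5, Theorem 5.1] imply that, with probability $1-O(1/n)$, every box of probability mass $\mu$ contains between $n\mu/2-O(\log n)$ and $2n\mu+O(\log n)$ points. This gives (S1), because $f\le f(0)$ everywhere and $f\ge f(0)/2$ on $U$.

Given $p$, the value $\rho(p)-1$ is binomial with mean $(n-1)\,\mathrm{vol}(B(0,h))\,f_h(p)=O(nh^d)$. By Bernstein's inequality, with probability $1-O(1/n)$ all $n$ values are within $O(\sqrt{nh^d\log n})$ of their means. This gives (S2). It also gives the last claim, because $\Omega(n)$ points lie in $U$. ∎

Lemmas 5–7 assume (S1) and (S2) and use no other randomness.

### 4.2 One Step in the Tree

The *level* of a cell $C$ is $m(C)=\inf_C\phi$. Suppose that $m(C)\le\varepsilon$. By (1), $\phi$ has a minimizer $x^C\in B(0,\kappa)$ over the closure $\bar C$. Put $\gamma_i=|\partial_i\phi(x^C)|$.

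Since $C$ is a box, optimality gives $\partial_i\phi(x^C)(x_i-x^C_i)\ge0$ for each $i$ and each $x\in\bar C$. By Taylor's theorem, for $x\in\bar C\cap U$,

$$\phi(x)-m(C)=\sum_i\gamma_i|x_i-x_i^C|+\theta\|x-x^C\|^2\quad\text{for some }\theta\in[\lambda/2,\Lambda/2].\tag{2}$$

For $s>0$, define

$$\ell_i(s)=\frac{s}{\gamma_i+\sqrt s}.$$

This function is continuous and increasing. All values of $s$ below are $o(1)$, so $s/(\Lambda+1)\le\ell_i(s)\le\sqrt s$. By (1) and (2), there is a constant $A\ge1$ such that, for $x\in\bar C$,

$$\phi(x)\le m(C)+s\ \Longrightarrow\ |x_i-x_i^C|\le A\ell_i(s)\text{ for all }i,\tag{3}$$

$$|x_i-x_i^C|\le\ell_i(s)/A\text{ for all }i\ \Longrightarrow\ \phi(x)\le m(C)+s.\tag{4}$$

Call $C$ a *$j$-slab* if it is unbounded above in every coordinate other than $j$. Its *thickness* $w\in(0,\infty]$ is the length of its $j$-th side. For a $j$-slab, put

$$a_C(s)=\prod_{i\ne j}\ell_i(s),\qquad V_C(s)=a_C(s)\min\{w,\ell_j(s)\}.$$

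Then

$$V_C(s)\ge(\Lambda+1)^{-d}s^{d-1}\min\{w,s\}.\tag{5}$$

Let $C_1=C_0A^d$.

**Lemma 5.** *Let $C$ be a cell that is a $j$-slab with $m(C)\le\varepsilon$. Suppose that $\sigma\le s=o(1)$ and $V_C(s)\ge C_1\log n/n$. Then $C$ holds a node, its point $q$ satisfies $\phi(q)\le m(C)+2s$, and both child cells have level at most $m(C)+2s$.*

*Proof.* The points of $C$ satisfying the premise of (4) form a box in $U$ of volume at least $V_C(s)/A^d$. By (S1), this box contains some $p\in P$, and $\phi(p)\le m(C)+s$. The earliest point $q$ of $C$ has $\rho(q)\ge\rho(p)$. So (S2) gives $\phi(q)<\phi(p)+\sigma$. Finally, $q$ lies in the closure of both child cells. ∎

### 4.3 Formation of Thin Cells

**The spine.** Let $O_0=\mathbb R^d,O_1,\dots$ be the cells obtained by always taking the upper child. Each is a slab of infinite thickness. Put

$$g=\sigma+(\Lambda+1)(C_1\log n/n)^{1/d},\qquad w_{\max}=40d\kappa g/\varepsilon.$$

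**Lemma 6.**

*(i) For any choice of splitting axes, the first $\lceil\varepsilon/(8g)\rceil$ spine cells hold nodes whose points lie in $B(0,\kappa)$.*

*(ii) For cyclic axes, there are an axis $j$ and a family $\mathcal S$ of $j$-slabs, each the lower child of a spine node that splits axis $j$. Each has thickness at most $w_{\max}$ and level at most $\varepsilon/3$, and its ancestors store points with $\phi\le\varepsilon/3$. The union $J\subseteq[-\kappa,\kappa]$ of their $j$-th sides has length $\Omega(1)$.*

*Proof.* By (5), Lemma 5 applies with $s=g$ to every spine cell of level below $\varepsilon/4$. Each such cell holds a node, and the level rises by at most $2g$ per step. The tree is finite, so there is a first $T$ with $m(O_T)\ge\varepsilon/4$. Since $m(O_0)=0$, we have $T\ge\varepsilon/(8g)$. The first $T$ points have $\phi\le\varepsilon/4+2g\le\varepsilon/3$, so they lie in $B(0,\kappa)$. This proves (i).

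For (ii), let $d\le t<T$. Every axis has already been split, so the side of the lower child of $O_t$ along the splitting axis is a subinterval of $[-\kappa,\kappa]$. Let $w_t$ be its length. Intervals on the same axis are disjoint, so $\sum w_t\le2d\kappa$.

Moving $x^{O_t}$ by $w_t$ along the splitting axis gives a point of $\bar O_{t+1}\cap U$. Hence

$$m(O_{t+1})-m(O_t)\le\min\{2g,\Lambda w_t\}.$$

These increments sum to at least $\varepsilon/4-2dg\ge\varepsilon/5$. At most $2d\kappa/w_{\max}=\varepsilon/(20g)$ steps have $w_t>w_{\max}$, and they contribute at most $\varepsilon/10$. The other steps therefore have $\sum w_t\ge\varepsilon/(10\Lambda)$. Choose the axis $j$ with the largest share of this sum, and let $\mathcal S$ consist of the corresponding lower children. ∎

**Slicing a slab.** We next show that these slabs are cut almost down to thickness $1/n$ before their other sides shrink much. With $A'=1+2\Lambda/\sqrt\lambda$, put

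$$L=\lceil3dC_0\log n\rceil,\qquad M=2C_1(A'L)^d\log n,$$

$$\bar s=\frac1{M\log^2n},\qquad w_{\min}=\frac{(\Lambda+1)^dM}{n\,\bar s^{\,d-1}}=\frac{\log^{O(1)}n}{n}.$$

By (5), every $j$-slab $C$ of level at most $\varepsilon$ and thickness at least $w_{\min}$ satisfies

$$V_C(\bar s)\ge M/n.\tag{6}$$

**Lemma 7.** *Suppose that $nh^d\ge n^\beta$ for a fixed $\beta>\beta_d$. Let $S\in\mathcal S$, and let $z$ be a value in its $j$-th side that is not a coordinate of a sample point. Descend from $S$, going toward $z$ at splits of axis $j$ and to the upper child at all other splits. Then the descent reaches a cell of thickness at most $w_{\min}$, and every node passed before it stores a point with $\phi\le\varepsilon$.*

*Proof.* We stop as soon as the thickness is at most $w_{\min}$. Note that $\sigma$ is polynomially small, so $L\sigma\le\bar s$.

*Step 1: reaching a slope.* While the level is below $\varepsilon/2$, (6) and Lemma 5 show that the descent continues and that each step raises the level by at most $2\bar s$. If we stop during these steps, we are done. Otherwise we reach a level in $[\varepsilon/2,\varepsilon/2+2\bar s]$.

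For any cell $C\subseteq S$ with level in $[\varepsilon/2,\varepsilon]$, convexity gives

$$\frac\varepsilon6\le\phi(x^C)-\phi(x^S)\le\langle\nabla\phi(x^C),x^C-x^S\rangle\le\Lambda w_{\max}+2\kappa\sum_{i\ne j}\gamma_i.$$

Since $w_{\max}=o(1)$, some $i\ne j$ has $\gamma_i=\Omega(1)$ and hence $\ell_i(s)=O(s)$. The other factors of $a_C(s)$ are at most $\sqrt s$. Therefore

$$a_C(s)=O(s^{d/2}).\tag{7}$$

*Step 2: rounds.* Divide the rest of the descent into rounds. Suppose that a round starts at a cell $C$ of thickness $w>w_{\min}$ and level $m\le3\varepsilon/4$. Step 4 shows that this bound on the level always holds.

Let $s$ be the least number with $s\ge L\sigma$ and $V_C(s)\ge M/n$. By (6), $s\le\bar s$. The round ends after $L$ steps, or earlier if the thickness becomes less than $w/2$ or at most $w_{\min}$.

We claim that Lemma 5 applies with parameter $s/L$ at every step of the round. By induction, the current cell $C'$ has level at most $m+2s$ and thickness at least $w/2$. By (2), $\|x^{C'}-x^C\|\le2\sqrt{s/\lambda}$. Marking the quantities of $C'$ by primes, we get $\gamma'_i\le\gamma_i+2\Lambda\sqrt{s/\lambda}$. Thus

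$$\ell_i'(s/L)\ge\frac{\ell_i'(s)}L\ge\frac{\ell_i(s)}{A'L},\qquad V_{C'}(s/L)\ge\frac{V_C(s)}{2(A'L)^d}\ge\frac{C_1\log n}n.$$

This proves the claim. Each step raises the level by at most $2s/L$. So the round raises it by at most $2s$, and all points passed in the round have $\phi\le m+2s\le\varepsilon$.

*Step 3: thickness lost in a round.* Call a round *full* if its final thickness is at least $w/2$ and exceeds $w_{\min}$. Let $\Delta$ be the thickness lost in a full round.

Such a round has $L$ steps, so it passes at least $\lfloor L/d\rfloor$ nodes that split axis $j$. Their $j$-th coordinates lie in the lost part of the side, which consists of two intervals of total length $\Delta$. By (3) and $\ell_i(2s)\le2\ell_i(s)$, their points lie in two boxes of total volume at most $(4A)^{d-1}a_C(s)\Delta$.

If $na_C(s)\Delta\le1$, then (S1) allows at most $C_0((4A)^{d-1}+2\log n)<\lfloor L/d\rfloor$ points in these boxes, a contradiction. Hence $s\le ns\,a_C(s)\Delta$.

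There are now two cases. If $s=L\sigma$, then (7) gives $ns\,a_C(s)=O(n(L\sigma)^{1+d/2})$. Otherwise $V_C(s)=M/n$ by continuity, and

$$ns\,a_C(s)=\frac{Ms}{\min\{w,\ell_j(s)\}}\le M\Big(\frac{\bar s}w+\Lambda+1\Big).$$

In both cases,

$$s=O\Big(\frac{M\bar s}{w}+M+n(L\sigma)^{1+d/2}\Big)\,\Delta.\tag{8}$$

*Step 4: summation.* Consider any initial sequence of rounds. Only $O(\log n)$ of them are not full, since each such round halves the thickness or is the last. They contribute $O(\bar s\log n)$ to the rise in level.

Over the full rounds, $\sum\Delta\le w_{\max}$ and

$$\sum\frac\Delta w\le\sum\ln\frac w{w-\Delta}\le\ln\frac{w_{\max}}{w_{\min}}=O(\log n).$$

By (8), the total rise in level is

$$O\big(M\bar s\log n+Mw_{\max}+n(L\sigma)^{1+d/2}w_{\max}\big).$$

The first term is $O(1/\log n)$. We have $\sigma=\tilde O(n^{-\beta/2})$ and $w_{\max}=\tilde O(n^{-\beta/2}+n^{-1/d})$, so the second term is $o(1)$. The third is

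$$\tilde O\big(n^{1-\beta(d+4)/4}+n^{1-1/d-\beta(d+2)/4}\big),$$

which is $o(1)$ because $\beta>\beta_d$.

So every round starts at level at most $\varepsilon/2+o(1)<3\varepsilon/4$, as required. The descent thus meets no empty position while the thickness exceeds $w_{\min}$. Since the tree is finite, it reaches thickness at most $w_{\min}$. ∎

### 4.4 Analysis

**Theorem 2 (Average case).** *Let $d\ge2$, let $f$ be regular, and fix $\beta>\beta_d$. There is a constant $h_0>0$ such that, if $d_{cut}\le h_0$ and $n\,d_{cut}^{\,d}\ge n^\beta$, then with probability $1-o(1)$ and for every tie-breaking,*

$$\mathrm{cost}(P)\ge n^{2-1/d}/\log^{O(1)}n.$$

*For $d\ge3$, the same bound holds for $\mathrm{cost}_{box}(P)$.*

*Proof.* Take $j$ and $J$ from Lemma 6. Call a node a *wall* if it splits axis $j$, its cell is a $j$-slab of thickness greater than $w_{\min}$, and it and all its ancestors store points with $\phi\le\varepsilon$.

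By Lemma 7, all but finitely many $z\in J$ are within $w_{\min}$ of the splitting value of a wall. That wall is the parent of the cell where the descent stops. By (1), the cell of a wall contains $(\kappa,\infty)$ in every coordinate other than $j$, and its splitting value lies in $[-\kappa,\kappa]$.

*A region of queries.* For each of the $d$ possible values of $j$, make the following choices in advance. Choose $y\in B(0,\tau/2)$ with $y_j=0$, and with $y_i>0$ and $\partial_if(y)\ne0$ for all $i\ne j$. This is possible because $\partial_if$ is strictly monotone in $x_i$, so its zero set has measure zero in the hyperplane $x_j=0$.

If $d\ge3$, also choose a point $y^{(i)}$ near $y$ for each $i\ne j$, with

$$y^{(i)}_j=0,\qquad y^{(i)}_i>y_i,\qquad f(y^{(i)})>f(y).$$

To find it, move slightly along a third axis so that $f$ increases, and then move much less along axis $i$.

Let $Q$ and $Q^{(i)}$ be the cubes of side $4\kappa$ centered at $y$ and $y^{(i)}$. We take $\kappa$, and then $h_0$, small enough that:

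- the cubes lie in $U$, and all their coordinates other than the $j$-th exceed $\kappa$;
- the $i$-th coordinate is larger throughout $Q^{(i)}$ than anywhere in $Q$;
- $\min_Q\phi-\max_{Q^{(i)}}\phi$ is at least a positive constant.

*Queries meet nearby walls.* Let $p\in P\cap Q$, and let $v$ be a wall with splitting value $b$. By (1) and (S2), $v$ belongs to $\mathcal K_p$. Let $p'$ be $p$ with its $j$-th coordinate replaced by $b$. Then $p'$ lies in the cell of $v$.

For $d\ge3$, the point $p'$ also lies in the bounding box of the subtree of $v$ in $\mathcal K_p$. Indeed, the cell of $v$ meets each $Q^{(i)}$ in a box of volume $\Omega(w_{\min})$. By (S1) and (S2), that box contains a point preceding $p$. This point is in the subtree and has $i$-th coordinate above $p_i$. The point of $v$ itself has $j$-th coordinate $b$ and $i$-th coordinate below $p_i$.

Consequently, the pair $(p,v)$ is counted whenever $|p_j-b|<\delta(p)$.

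*Counting.* Let $r=(n\log n)^{-1/d}$, so that $r\ge w_{\min}$. Call a point *crowded* if another point lies within $3r$ of it. The expected number of crowded points is $O(n^2r^d)=O(n/\log n)$. By Markov's inequality, there are $o(n)$ of them with probability $1-o(1)$.

An uncrowded $p\in P\cap Q$ is counted with every wall whose splitting value is within $2r$ of $p_j$. The intervals of radius $w_{\min}$ around these values cover $J\cap[p_j-r,p_j+r]$, up to a finite set. So the number of these walls is at least the length of that set divided by $2w_{\min}$. Summing over $p$, the cost is at least

$$\frac1{2w_{\min}}\Big(\int_J\big|\{p\in P\cap Q:|p_j-z|\le r\}\big|\,dz-2r\cdot o(n)\Big).$$

By (S1) the integrand is $\Omega(nr)$, and $J$ has length $\Omega(1)$. The cost is therefore $\Omega(nr/w_{\min})=n^{2-1/d}/\log^{O(1)}n$. ∎

The logarithmic loss has exponent $O(d^2)$, so the theorem is an asymptotic statement. We now show that its power of $n$ is best possible.

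**Theorem 3 (Upper bound).** *Let $f$ be regular, with mass $e^{-\Omega(R)}$ outside $B(0,R)$ for large $R$. If $d_{cut}\le h_0$ and $n\,d_{cut}^{\,d}\ge\log^2n$, then under random tie-breaking, with probability $1-O(1/n)$,*

$$\mathrm{cost}(P)=\tilde O\big(n(n^{1-1/d}+\rho_{avg})\big).$$

*Proof.* Consider a counted pair $(p,v)$. If $p$ lies in the cell of $v$, then $v$ is an ancestor of $p$. By Lemma 4 there are $O(\rho_{avg})$ distinct local densities. Lemma 1 then bounds the number of such pairs by $O(n\rho_{avg}\log n)$.

Otherwise $B(p,\delta(p))$ meets one of the at most $2d$ hyperplanes bounding the cell of $v$. It suffices to show that every axis-parallel hyperplane $H$ meets $\tilde O(n^{1-1/d})$ of these balls.

With probability $1-1/n$, we have $P\subset[-R,R]^d$ for some $R=O(\log n)$. By (S1), $\tilde O(n^{1-1/d})$ points lie within $n^{-1/d}$ of $H$. This covers the balls of radius at most $n^{-1/d}$.

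Points with $\delta\in(r,2r]$ are more than $r$ apart, since of any two points one precedes the other. So $O((1+R/r)^{d-1})$ of them lie within $2r$ of $H$. Summing over $r=2^in^{-1/d}=O(R)$, $i\ge0$, gives $\tilde O(n^{1-1/d})$. ∎

Since $\beta_d<1-1/d$ for $d\ge3$, the two bounds meet on a polynomial range of cutoffs.

**Corollary 1.** *Under the hypotheses of Theorems 2 and 3, if $d\ge3$ and $\rho_{avg}=O(n^{1-1/d})$, then $\mathrm{cost}(P)=\tilde\Theta(n^{2-1/d})$ with probability $1-o(1)$.*

## 5 Other Splitting Rules

Under random insertion, elongated cells can be avoided by choosing the splitting axis well [7]. We now let every node choose any axis, even with knowledge of the whole input. Each node still splits at its own point. Let $\mathrm{depth}(P)$ be the sum of all node depths, which measures the time spent on insertions alone.

**Theorem 4 (Arbitrary axes).** *Let $d\ge2$.*

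*(i) There are arbitrarily large inputs with $\rho_{avg}=O(n^{1-1/d})$, satisfying (H2) and satisfying (H1) within a factor of 2, on which every choice of axes gives $\mathrm{depth}(P)=\Omega(n^{2-1/(2d)})$.*

*(ii) Let $P$ be sampled from a regular density, with $d_{cut}\le h_0$ and $n\,d_{cut}^{\,d}\ge\log^2n$. With probability $1-O(1/n)$, every choice of axes gives*

$$\mathrm{depth}(P)=\Omega\Big(n\min\big\{(\rho_{avg}/\log n)^{1/2},\ (n/\log n)^{1/d}\big\}\Big).$$

*Proof.* For (i), we realize the familiar sorted input for a binary search tree by local densities. Place all points on the main diagonal, where every axis gives the same comparisons. Let $k=\lceil2N^{1-1/d}\rceil$ and $d_{cut}=D=\lceil\sqrt{Nk}\rceil$. Put a chain of points at distances $1,\dots,2D-1$ from the origin. Far beyond it, put $\lceil N/k\rceil$ tight groups of $k$ points, far from one another. Then $n=(1+o(1))N$.

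The chain point $D\pm t$ has local density $2D-1-t\ge D>k$. Hence (H1) holds within a factor of 2, and $\rho_{avg}\le k+4D^2/n=O(k)$. Only $\lceil N/k\rceil+1\le N^{1/d}/2+2$ points have $\delta>D$, so (H2) holds.

The points $D,\dots,2D-1$ arrive in increasing order and form a path. Every group point descends through that path, so $\mathrm{depth}(P)\ge ND=\Omega(n^{2-1/(2d)})$.

For (ii), Lemma 6(i) shows that the first $\Omega(1/g)$ spine nodes are ancestors of every point in $(\kappa,\infty)^d$. By (S1), there are $\Omega(n)$ such points. The definition of $g$ and $\rho_{avg}=\Theta(nh^d)$ give the bound. ∎

**Remark.** These lower bounds concern the method, and the inputs of Theorem 1 and Corollary 1 are easy by other means. A point with $r<\delta\le2r$ is the earliest in its cell of a grid with cell diameter $r$. For each power of two $r$, let the earliest point of every grid cell scan the $O(1)$ cells within distance $2r$.

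With hashing, this finds all dependent points in $O(n\log\Phi)$ expected time, where $\Phi$ is the ratio of the largest to the smallest distance. The argument is essentially the known one for all nearest neighbors; see [10]. For the inputs just mentioned, $\Phi=n^{O(1)}$ with high probability.

## 6 Conclusion

We studied the kd-tree obtained by inserting points in decreasing order of local density without rebalancing. With cyclic axes, its dependent point searches can take quadratic time under the hypotheses of [1], even when its height is logarithmic. On samples from every regular density, they take $\tilde\Omega(n^{2-1/d})$ time throughout the range of cutoffs in Theorem 2. No choice of axes makes the phase near-linear there, so that goal requires a different structure, such as a grid or the trees of [11].

Three questions remain open. Does Theorem 2 extend to smaller cutoffs? Does some choice of axes attain $\tilde O(n^{1+1/d})$ on random samples for $d\ge3$? And how do partially rebuilt kd-trees, which lie between plain insertion and the logarithmic method [4], behave under the density order?
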